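# Testing identity to a distribution reduces to testing identity to any flatter one

Claude

*Autonomous unpublished manuscript*

## Abstract

Goldreich (2016) showed that $\epsilon$-testing equality to any fixed distribution over $[n]$ reduces to $\epsilon/3$-testing uniformity over $[6n]$, by applying a randomized filter to each sample. We show that the domain need not grow at all: the problem reduces to $\epsilon/30$-testing uniformity over $[n]$ itself. We also show that, for every $m\ge 2n-2$, the largest fraction of $\epsilon$ that can always be retained when reducing to uniformity over $[m]$ is exactly $1-\frac{n-1}{m}$.

The first result is a special case of a characterization that covers arbitrary source and target distributions. Up to a factor of 30, the fraction of $\epsilon$ retained by the best reduction from $q$ to $r$ is the smallest ratio between a tail of $r$ and the corresponding tail of $q$. In particular, $q$ reduces with constant loss to every distribution that it majorizes, over a domain at least as large. This also identifies all the distributions that are complete for identity testing.

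## Contents

1. Introduction
2. Preliminaries
3. The reductions
4. On the optimality of the reductions
5. On filters that depend on the proximity parameter

## 1 Introduction

Goldreich [10] proved that a tester for uniformity can be used, as a black box, to test equality to any fixed distribution. His reduction enlarges the domain by a factor of six and shrinks the proximity parameter by a factor of three. We determine which of these losses are necessary, and which property of the uniform distribution makes it complete.

Our results are about reductions, and they do not change the known sample complexity of identity testing in the standard model. Their appeal is that they act on each sample separately, and so they can be placed in front of testers that operate under constraints such as privacy [3] or limited communication [1, 2].

**The setting at a glance.** Fix a distribution $q$ over $[n]$, where $n\ge2$ throughout. In *$\epsilon$-testing equality to $q$*, one gets samples from an unknown distribution $p$ over $[n]$, and has to tell whether $p=q$ or $p$ is $\epsilon$-far from $q$ in total variation distance. We use the notion of reduction of [10]. A *filter* is a randomized map from $[n]$ to $[m]$. It reduces $\epsilon$-testing equality to $q$ to $\epsilon'$-testing equality to $r$ if it sends $q$ to $r$, and sends all distributions that are $\epsilon$-far from $q$ to ones that are $\epsilon'$-far from $r$. We call $\epsilon'/\epsilon$ the *factor* of the reduction, and write $U_m$ for the uniform distribution over $[m]$.

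**Theorem 1** (completeness of uniformity, with optimal parameters):

1. *For every distribution $q$ over $[n]$, there is a filter that, for all $\epsilon>0$, reduces $\epsilon$-testing equality to $q$ to $\epsilon/30$-testing equality to $U_n$. The same holds with $U_m$ in place of $U_n$, for any $m\ge n$.*
2. *For every distribution $q$ over $[n]$ and every $m\ge n$, there is a filter that sends $q$ to $U_m$ and multiplies the distance between every two distributions by exactly $1-\frac{n-1}{m}$.*
3. *If $m<n$, then no positive factor can be guaranteed for all $q$ and $\epsilon$ when reducing to $U_m$. If $m\ge 2n-2$, then no factor larger than $1-\frac{n-1}{m}$ can be guaranteed. Both claims hold even if the filter may depend on $\epsilon$.*

Thus, the domain $[6n]$ supports the factor $5/6$, and the factor $1/3$ is available on a domain of size $\lceil 1.5n\rceil$. Since Part 2 scales distances exactly, it also reduces tolerant identity testing to tolerant uniformity testing over $[2n-2]$. Both thresholds are simply halved, however close they are to one another.

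Part 1 follows from a more general result. Let $\tau_t(q)$ denote the probability mass that $q$ assigns outside its $t$ heaviest elements, so that $\tau_0(q)=1$ and $\tau_t(q)=0$ for $t\ge n$. Define

$$\Lambda(q,r)=\min_{t\ge0:\ \tau_t(q)>0}\ \frac{\tau_t(r)}{\tau_t(q)}. \tag{1}$$

Then $\Lambda(q,r)\le1$, with equality if and only if $q$ majorizes $r$ (informally, $r$ is flatter than $q$). Let $q_{\min}$ denote the smallest positive value of $q$.

**Theorem 2** (reductions between arbitrary distributions): *Let $q$ and $r$ be distributions over $[n]$ and $[m]$, respectively.*

1. *If $m\ge n$ and $\Lambda(q,r)>0$, then there is a filter that, for all $\epsilon>0$, reduces $\epsilon$-testing equality to $q$ to $(\Lambda(q,r)\cdot\epsilon/30)$-testing equality to $r$.*
2. *If, for some $\epsilon\in(0,q_{\min})$, the problem of $\epsilon$-testing equality to $q$ reduces to $c\epsilon$-testing equality to $r$, then $c\le\Lambda(q,r)$.*

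The case $m<n$ is settled by a short remark in Section 4.1. Section 5 gives an analogous characterization for filters that are tailored to a single, possibly large, value of $\epsilon$.

**Corollary 3** (which distributions are complete): *For a distribution $r$ over $[m]$, let*

$$\mu_n(r)=\min_{0\le t<n}\ \frac{n}{n-t}\cdot\tau_t(r).$$

*If $\mu_n(r)>0$, then testing equality to any distribution over $[n]$ reduces to testing equality to $r$ with factor $\mu_n(r)/30$. No factor larger than $\mu_n(r)$ can be guaranteed.*

For example, the Zipf distribution $r(i)\propto1/i$ over $[n^2]$ is complete for distributions over $[n]$ with a constant factor. For the Zipf distribution over $[n]$, the best factor is $\Theta(1/\log n)$.

**The reductions at a glance.** We never aim at $r$ directly. It suffices to find a filter that roughly preserves distances and sends $q$ to a distribution bounded pointwise by $r/\theta$. We apply this filter with probability $\theta$, and otherwise ignore the sample and draw from whatever is missing from $r$. If there is room to give each element its own set of outputs, this yields Part 2 of Theorem 1 in a few lines.

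The difficulty is that there is no such room when $m=n$. Suppose that $q(1)=1/2$ and that the other elements are equally likely. Then element 1 must be spread over at least half of the domain. If we spread it evenly and leave the other elements in place, then the point mass on 1 and the uniform distribution on the other elements get almost the same image.

We make room by a shift. The light elements are arranged in blocks $B_1,\dots,B_L$ of geometrically increasing weight, and $B_0$ consists of the heavy element. A light element stays in place with probability $1/3$, and otherwise moves to a random element of the preceding block. In effect, the average of each block is now recorded one block lower, which frees the average of $B_L$ to record the heavy element. We call this filter a *ladder*. Although a ladder may have many blocks, it shrinks distances by a factor of at most 9. The tail inequalities behind Eq. (1) allow us to give disjoint ladders to all heavy elements.

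The negative results rest on a dimension argument: a filter that preserves distances cannot send $t+1$ elements almost entirely into a set of $t$ outputs.

**History and credits.** The notion of reduction and the completeness of the uniform distribution are due to Goldreich [10], who built on Diakonikolas and Kane [8] (see also [9]). He also gave a trade-off whose best factor, for a target domain $[m]$, is $(1-\sqrt{n/m})^2$. This factor vanishes at $m=n$. Later versions of his reduction were stated with domain size $4n$ and factor $1/4$ (see [6, Apdx. A]), and with domain size $5n$ and factor $16/25$ (see [2]). For these two sizes, Theorem 1 gives factors exceeding $3/4$ and $4/5$. We know of no earlier matching bounds for such filters, and no earlier treatment of general target distributions.

Splitting an element into a number of copies that is roughly proportional to its probability comes from [8, 9, 10]. Mixing with a fixed distribution appears in [10], where that distribution is uniform. The upward rounding in Section 3.1 is in the spirit of Adams's method of apportionment (see [4]). Setting aside a light tail of $q$, as in Section 5, is standard in the study of instance-optimal sample complexity [5, 12, 14]. Acharya, Canonne and Tyagi [1, Apdx. A] used it in a reduction to uniformity. They also shrink the domain by a random map that is shared by all samples. Such a map is not a filter in the present sense, and our negative results do not apply to it.

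The theorem of Hardy, Littlewood and Pólya (see [11]) says that if $q$ majorizes $r$, then some doubly stochastic matrix maps $q$ to $r$, but this matrix may be singular. Theorem 2 provides a stochastic matrix that is well conditioned in the $\ell_1$-norm. The expression in Eq. (1) also arises, in an unrelated role, as Vidal's optimal probability of converting one entangled state to another [13]. In distribution testing, majorization was used in [7] to compare alternatives to the uniform distribution. The proofs below rely on none of these results.

## 2 Preliminaries

Distributions are row vectors, $e_i$ is the point mass on $i$, and $v(S)=\sum_{i\in S}v(i)$. The norm $\|\cdot\|$ is always the $\ell_1$-norm, and inequalities between vectors are pointwise. The distance between distributions is

$$\Delta(p,q)=\frac12\cdot\|p-q\|=\sum_i\max(0,\,q(i)-p(i)), \tag{2}$$

and $p$ is *$\epsilon$-far* from $q$ if $\Delta(p,q)>\epsilon$. A vector is *balanced* if its entries sum to zero. The positive entries of a balanced vector $v$ sum to $\|v\|/2$.

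We identify a filter $F$ with the stochastic matrix $F(i,j)=\Pr[F(i)=j]$. Applying $F$ to samples of $p$, with fresh coins each time, yields independent samples of $pF$. For every vector $v$, the vectors $v$ and $vF$ have the same sum, and $\|vF\|\le\|v\|$.

**Definition 4** (reductions via filters, following [10]): *A filter $F$* reduces $\epsilon$-testing equality to $q$ to $\epsilon'$-testing equality to $r$ *if $qF=r$, and $\Delta(pF,r)>\epsilon'$ for every distribution $p$ such that $\Delta(p,q)>\epsilon$.*

If $qF=r$ and $\|vF\|\ge c\|v\|$ for all balanced $v$, where $c>0$, then $F$ is a reduction with factor $c$ for all $\epsilon$. The next observation lets us replace the equation $qF=r$ by an inequality.

**Lemma 5** (completing a filter): *Let $M$ be a filter and let $\theta\in[0,1)$ satisfy $\theta\cdot qM\le r$. Let $F$ be the filter that applies $M$ with probability $\theta$, and otherwise outputs a sample of $\nu=(r-\theta\cdot qM)/(1-\theta)$. Then $qF=r$, and $vF=\theta\cdot vM$ for every balanced $v$.*

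**Proof:** The vector $\nu$ is non-negative and sums to 1. Both claims follow from the identity $vF=\theta\cdot vM+(1-\theta)\cdot\left(\sum_iv(i)\right)\cdot\nu$. ■

## 3 The reductions

We start with the easy case, in which every element gets outputs of its own. We then present ladders, and use them to handle the general case.

### 3.1 Reducing to a uniform distribution over a larger domain

Fix $q$ over $[n]$ and $m\ge n$. Let $\theta=1-\frac{n-1}{m}$, and set

$$m_i=\max\left(1,\lceil\theta m\cdot q(i)\rceil\right).$$

Then $m_i\le\theta m\cdot q(i)+1$, and the inequality is strict whenever $q(i)>0$. Hence $\sum_im_i<\theta m+n=m+1$. Since the sum is an integer, it is at most $m$, and we can choose disjoint sets $S_1,\dots,S_n\subseteq[m]$ with $|S_i|=m_i$.

Let $M$ map $i$ to a uniformly distributed element of $S_i$. This filter has two properties.

1. Since the sets are disjoint, $\|vM\|=\|v\|$ for every $v$.
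2. For $j\in S_i$ we have $\theta\cdot(qM)(j)=\theta\cdot q(i)/m_i\le1/m$, and $qM$ vanishes outside these sets. Hence $\theta\cdot qM\le U_m$.

Applying Lemma 5, we obtain Part 2 of Theorem 1.

**Proposition 6** (an exact scaling of distances): *For every $q$ over $[n]$ and every $m\ge n$, there is a filter $F$ such that $qF=U_m$ and $\Delta(pF,p'F)=\left(1-\frac{n-1}{m}\right)\cdot\Delta(p,p')$ for all distributions $p,p'$ over $[n]$.*

### 3.2 Ladders

The following filter spreads one element over a large set while using no more outputs than it has inputs.

**Definition 7** (ladders): *Let $L\ge1$, let $B_0=\{h\},B_1,\dots,B_L$ be disjoint non-empty sets, and let $\rho_t$ be a distribution over $B_t$ (so $\rho_0=e_h$). The corresponding* ladder *is the filter $M$ from $\bigcup_tB_t$ to itself that is given by*

$$e_hM=\rho_L,\qquad e_jM=\frac13\cdot e_j+\frac23\cdot\rho_{t-1}\quad\text{for } t\in[L] \text{ and } j\in B_t. \tag{3}$$

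**Lemma 8** (ladders preserve distances): *Every ladder $M$ satisfies $\|vM\|\ge\|v\|/9$ for every vector $v$, balanced or not.*

**Proof:** We show that every unit vector has a preimage of norm at most 9. We first find preimages of the $\rho_t$'s. Averaging Eq. (3) over $j\sim\rho_t$ gives $\rho_tM=\frac13\rho_t+\frac23\rho_{t-1}$ for $t\in[L]$. Define

$$g_L=e_h,\qquad g_{t-1}=\frac{3\rho_t-g_t}{2}\quad\text{for } t=L,\dots,1.$$

We claim that $g_tM=\rho_t$ and $\|g_t\|\le3$ for all $t$. This holds for $t=L$. If it holds for $t$, then

$$g_{t-1}M=\frac{(\rho_t+2\rho_{t-1})-\rho_t}{2}=\rho_{t-1}
\qquad\text{and}\qquad
\|g_{t-1}\|\le\frac{3+3}{2}=3.$$

In particular, $g_0$ is a preimage of $e_h$. For $t\in[L]$ and $j\in B_t$, Eq. (3) gives $(3e_j-2g_{t-1})M=e_j$, and $\|3e_j-2g_{t-1}\|\le9$.

Since $M$ is square, it follows that $M$ is invertible and that every row of $M^{-1}$ has norm at most 9. Therefore $\|v\|=\|(vM)M^{-1}\|\le9\|vM\|$. ■

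### 3.3 From arbitrary distributions to flatter ones

Fix $q$ over $[n]$ and $r$ over $[m]$, where $m\ge n$, and write $\Lambda=\Lambda(q,r)$. Extend $q$ by zeros to $[m]$. (A filter for the extended distribution can be restricted to inputs in $[n]$.) By relabeling inputs and outputs separately, we may assume that both $q$ and $r$ are non-increasing. Let $a=\Lambda\cdot q$. By Eq. (1),

$$\sum_{j\ge h}a(j)\le\sum_{j\ge h}r(j)\qquad\text{for every } h\in[m]. \tag{4}$$

Our goal is a filter $M$ on $[m]$ that roughly preserves distances and satisfies $aM\le\frac{10}{3}\cdot r$.

Call $h$ *heavy* if $a(h)>3r(h)$, and call $j$ *light* if $a(j)\le r(j)$. An element may be neither. A heavy $h$ has $r(h)>0$, since otherwise the right side of Eq. (4) would vanish, forcing $a(h)=0$. Hence there is a unique integer $L_h\ge1$ such that

$$s_h\stackrel{\rm def}{=}\frac{a(h)}{3\cdot2^{L_h-1}}\ \in\ \big(r(h),\,2r(h)\big]. \tag{5}$$

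**Lemma 9** (allocating the blocks): *There are pairwise disjoint sets $B_{h,t}$ of light elements, one for each heavy $h$ and each $t\in[L_h]$, such that*

$$2^{t-1}s_h\ \le\ r(B_{h,t})\ <\ 2^{t-1}s_h+r(h). \tag{6}$$

**Proof:** We compare demand with supply, measuring weight by $r$. By Eq. (5), we have $L_h\cdot r(h)\le2^{L_h-1}s_h$. So the upper bounds in Eq. (6) sum, over $t\in[L_h]$, to

$$(2^{L_h}-1)\cdot s_h+L_h\cdot r(h)\ \le\ 3\cdot2^{L_h-1}s_h-s_h\ <\ a(h)-r(h). \tag{7}$$

As for the supply, for every heavy $h$ we have

$$\begin{aligned}
\sum_{j>h\text{ light}}r(j)
&\ge\sum_{j\ge h\text{ light}}(r(j)-a(j))\\
&\ge\sum_{j\ge h\text{ not light}}(a(j)-r(j))\ \ge\sum_{j\ge h\text{ heavy}}(a(j)-r(j)),
\end{aligned} \tag{8}$$

where the second inequality is Eq. (4).

Process the heavy elements from the largest index to the smallest. When $h$ is reached, each heavy $j>h$ has used weight less than $a(j)-r(j)$, by Eq. (7). By Eq. (8), the unused light elements of index greater than $h$ therefore have total weight at least $a(h)-r(h)$. Each of them weighs at most $r(h)$, because $r$ is non-increasing.

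For $t=1,\dots,L_h$, add such elements to $B_{h,t}$, one at a time, until its weight first reaches $2^{t-1}s_h$. The resulting set satisfies Eq. (6). By Eq. (7), the available elements suffice for all $L_h$ sets. ■

**Algorithm 10** (reducing testing equality to $q$ to testing equality to $r$): *The filter $F$ is prepared as follows.*

1. *For each heavy $h$, form the ladder on $B_{h,0}=\{h\},B_{h,1},\dots,B_{h,L_h}$ in which $\rho_t$ is $r$ conditioned on $B_{h,t}$.*
2. *Let $M$ be the filter on $[m]$ that acts according to these ladders, and fixes each element that belongs to none of them.*
3. *Let $F$ be obtained from $M$ by Lemma 5, with $\theta=0.3\cdot\Lambda$.*

*Each sample is passed through $F$, and the outcomes are handed to a tester for equality to $r$.*

**Theorem 11** (Part 1 of Theorem 2, restated): *The filter $F$ of Algorithm 10 is well defined, $qF=r$, and $\|vF\|\ge\frac{\Lambda}{30}\cdot\|v\|$ for every balanced $v$.*

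**Proof:** We first verify that $aM\le\frac{10}{3}\cdot r$. For every heavy $h$ and $0\le t<L_h$, we have

$$a(B_{h,t+1})\le r(B_{h,t+1})\le3\cdot r(B_{h,t}). \tag{9}$$

The first inequality holds because $B_{h,t+1}$ consists of light elements. For $t=0$, the second holds because $r(B_{h,1})<s_h+r(h)\le3r(h)$. For $t\ge1$, it holds because $r(B_{h,t+1})<2^ts_h+r(h)<3\cdot2^{t-1}s_h$. Now consider an output $j$.

- If $j$ is in no ladder, then it is not heavy, and $(aM)(j)=a(j)\le3r(j)$.
- If $j=h$ is heavy, then it is reached only from $B_{h,1}$. By Eq. (9), $(aM)(h)=\frac23\cdot a(B_{h,1})\le2r(h)$.
- If $j\in B_{h,t}$ with $1\le t<L_h$, then it is reached from itself and from $B_{h,t+1}$. By Eq. (9),
$$(aM)(j)=\frac{a(j)}3+\frac23\cdot a(B_{h,t+1})\cdot\frac{r(j)}{r(B_{h,t})}\le\frac73\cdot r(j).$$
- If $j\in B_{h,L_h}$, then it is reached from itself and from $h$. By Eqs. (5) and (6), we have $r(B_{h,L_h})\ge a(h)/3$, and so
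$$(aM)(j)=\frac{a(j)}3+a(h)\cdot\frac{r(j)}{r(B_{h,L_h})}\le\frac{10}3\cdot r(j).$$

Hence $\theta\cdot qM=0.3\cdot aM\le r$, and Lemma 5 applies. The matrix $M$ is block diagonal, and each of its blocks is a ladder or an identity. By Lemma 8, $\|vM\|\ge\|v\|/9$ for all $v$. For balanced $v$, we get $\|vF\|=0.3\Lambda\cdot\|vM\|\ge\Lambda\|v\|/30$. ■

Every $q$ over $[n]$ satisfies $\tau_t(q)\le1-\frac tn\le\tau_t(U_m)$ for $t<n\le m$. Hence $\Lambda(q,U_m)=1$, and Part 1 of Theorem 1 follows.

**Digest.** The ladder relies on two geometric series. The weights of the blocks double, so the last block holds a constant fraction of the ladder's weight, while no block is flooded by the next one. In addition, moving down is twice as likely as staying, so the contribution of $g_t$ is halved at each step of the inversion. For these reasons, neither the load on the outputs nor the loss in distance depends on the number of blocks.

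## 4 On the optimality of the reductions

### 4.1 Arbitrary target distributions

We first extract linear information from a filter that is only promised to work for one value of $\epsilon$.

**Claim 12** (consequences of being a reduction): *Suppose that $F$ reduces $\epsilon$-testing equality to $q$ to $c\epsilon$-testing equality to $r$, where $\epsilon,c>0$.*

1. *If $p$ is $\epsilon$-far from $q$, then $\Delta(pF,r)\ge c\cdot\Delta(p,q)$.*
2. *If $\epsilon<\max(1/2,q_{\min})$, then $c\le1$.*
3. *If $\epsilon<q_{\min}$, then $\|vF\|\ge c\|v\|$ for every balanced $v$ that vanishes outside the support of $q$.*

**Proof:** Let $\delta=\Delta(p,q)>\epsilon$. For $\delta'\in(\epsilon,\delta]$, the distribution $q+\frac{\delta'}{\delta}(p-q)$ is $\epsilon$-far from $q$, and so $\frac{\delta'}{\delta}\cdot\Delta(pF,r)>c\epsilon$. Letting $\delta'$ tend to $\epsilon$ gives Part 1.

For Part 2, note that the point mass on a lightest element of $[n]$ is at distance at least $\max(1/2,q_{\min})$ from $q$. Apply Part 1 to it, recalling that filters do not increase distances.

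For Part 3, scale a non-zero $v$ so that $\|v\|=2q_{\min}$. Every entry then has absolute value at most $q_{\min}$. Hence $q+v$ is a distribution that is $\epsilon$-far from $q$, and Part 1 applies. ■

The next lemma is the dimension argument. For a filter $F$ and a set $H$ of outputs, let $\ell_H(i)=\Pr[F(i)\notin H]$.

**Lemma 13** (crowding causes cancellation): *Let $F$ be a filter, $H$ a set of outputs, and $j_0\in H$. Let $S$ be a set of inputs such that $\ell_H(i)<c$ for all $i\in S$. Let $V$ be the space of vectors $v$ that vanish outside $S$ and satisfy the $|H|$ linear equations*

$$\sum_iv(i)=0\qquad\text{and}\qquad(vF)(j)=0\ \text{ for all } j\in H\setminus\{j_0\}.$$

*Then every non-zero $v\in V$ satisfies $\|vF\|<c\|v\|$. Such a vector exists whenever $|S|>|H|$.*

**Proof:** Fix a non-zero $v\in V$, and let

$$\alpha=\sum_{i:v(i)>0}v(i)\cdot\ell_H(i),\qquad\beta=\sum_{i:v(i)<0}|v(i)|\cdot\ell_H(i).$$

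Both are smaller than $c\|v\|/2$. The entries of $vF$ outside $H$ sum to $\alpha-\beta$, and their absolute values sum to at most $\alpha+\beta$. Since $vF$ is balanced and vanishes on $H\setminus\{j_0\}$, we have $(vF)(j_0)=\beta-\alpha$. Hence

$$\|vF\|\le\alpha+\beta+|\alpha-\beta|=2\max(\alpha,\beta)<c\|v\|.$$

Lastly, $\dim V\ge|S|-|H|$. ■

**Theorem 14** (Part 2 of Theorem 2, restated): *If $0<\epsilon<q_{\min}$ and some filter $F$ reduces $\epsilon$-testing equality to $q$ to $c\epsilon$-testing equality to $r$, then $c\le\Lambda(q,r)$.*

**Proof:** We may assume $c>0$, and have to show that $\tau_t(r)\ge c\cdot\tau_t(q)$ for every $t$. The case $t=0$ is Part 2 of Claim 12. For $t\ge1$, let $H$ consist of the $\min(t,m)$ heaviest elements of $r$, and let

$$S=\{i\in[n]:\ q(i)>0\ \text{ and }\ \ell_H(i)<c\}. \tag{10}$$

Since $qF=r$, we have

$$\tau_t(r)=\sum_iq(i)\cdot\ell_H(i)\ \ge\ c\cdot q([n]\setminus S). \tag{11}$$

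By Lemma 13 and Part 3 of Claim 12, $|S|\le t$. Hence $q([n]\setminus S)\ge\tau_t(q)$. ■

**Proof of Corollary 3:** We have $\mu_n(r)=\Lambda(U_n,r)$, so the negative claim is Theorem 14 with $q=U_n$. If $\mu_n(r)>0$, then $\tau_{n-1}(r)>0$, and so $m\ge n$. Every $q$ over $[n]$ satisfies $\tau_t(q)\le\tau_t(U_n)$, which gives $\Lambda(q,r)\ge\mu_n(r)$. Now apply Theorem 11. ■

Since $\mu_n(U_m)=0$ when $m<n$, this also proves the first claim in Part 3 of Theorem 1.

**Smaller target domains.** Suppose that $m<n$, and let $\sigma$ be the support size of $q$. If $\sigma<m$, merge all elements outside the support into one element. By Eq. (2), this preserves all distances to $q$. It also preserves $\Lambda(q,r)$, so Part 1 of Theorem 2 still holds.

If $\sigma\ge m$, then there is no reduction for any $\epsilon<q_{\min}$. To see this, pick $m+1$ inputs, at most one of which lies outside the support. Any filter $F$ has a non-zero vector $v$ on these inputs with $vF=0$, and such a $v$ is balanced. Choose its sign so that it is non-negative outside the support, and scale it to norm $2q_{\min}$. Then $q+v$ is a distribution that is $\epsilon$-far from $q$ and has the same image.

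### 4.2 Uniform target distributions

Since $\Lambda(q,U_m)=1$ for $m\ge n$, the exact trade-off calls for a finer argument. For $\eta\in(0,1/n)$, let

$$q_\eta=(1-(n-1)\eta,\ \eta,\dots,\eta).$$

This distribution has full support, and its smallest value is $\eta$.

**Proposition 15** (optimality of Proposition 6): *Let $c>\max\left(\frac12,\,1-\frac{n-1}{m}\right)$. For all sufficiently small $\eta$ and all $\epsilon\in(0,\eta)$, the problem of $\epsilon$-testing equality to $q_\eta$ does not reduce to $c\epsilon$-testing equality to $U_m$.*

For $m\ge2n-2$ the maximum equals $1-\frac{n-1}{m}$, so this completes the proof of Theorem 1.

**Proof:** Let $k=n-1$, and suppose that $F$ is such a reduction. By Claim 12, $\|vF\|\ge c\|v\|$ for all balanced $v$. Let $u$ be uniform over $\{2,\dots,n\}$. Then $\Delta(u,q_\eta)=1-k\eta$, and so

$$\Delta(uF,U_m)\ge c\cdot(1-k\eta)>0.$$

Let $H=\{j:(uF)(j)>1/m\}$ and $t=|H|\ge1$. By Lemma 13, at most $t$ inputs have $\ell_H(i)<c$. Therefore

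$$\Delta(uF,U_m)=1-\frac1k\sum_{i=2}^n\ell_H(i)-\frac tm\ \le\ 1-\left(c\cdot\max\left(0,1-\frac tk\right)+\frac tm\right).$$

If $t\ge k$, then the subtracted expression is at least $k/m$. If $t<k$, then it is a convex combination of $c$ and $k/m$. In both cases,

$$c\cdot(1-k\eta)\le\max\left(1-c,\ 1-\frac km\right).$$

By hypothesis, the right side is smaller than $c$, and it does not depend on $\eta$. This is a contradiction when $\eta$ is small enough. ■

When the domain does not grow, a stronger bound holds. It shows that the factor $1/3$ is unattainable for $m=n\ge5$, and that the constant 30 in Theorem 2 cannot be replaced by one smaller than 4.

**Proposition 16** (the price of keeping the domain): *Let $c>\frac{n}{4(n-1)}$. There is $\eta\in(0,1/n)$ such that, for all $\epsilon\in(0,\eta)$, the problem of $\epsilon$-testing equality to $q_\eta$ does not reduce to $c\epsilon$-testing equality to $U_n$.*

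**Proof:** Suppose otherwise. Apply Claim 12, and pass to a convergent subsequence of filters as $\eta\to0$. This gives an $n$-by-$n$ filter $F$ with $e_1F=U_n$ such that $\|vF\|\ge c\|v\|$ for all balanced $v$. Any $v$ with $vF=0$ is balanced, so $F$ is invertible.

Let $y$ be the first column of $F^{-1}$. Then $\sum_jy_j=n$, and $\sum_jF(i,j)\,y_j=0$ for every $i\ge2$. Let $j_0$ minimize $y_j$, and note that $y_{j_0}\le0$. Set $z_j=y_j-y_{j_0}\ge0$ and $d_j=\sum_{i\ge2}F(i,j)$. Then

$$\sum_jz_j(1-d_j)=(n-n\,y_{j_0})+(n-1)\,y_{j_0}\ge n.$$

Fix $j$ such that $z_j(1-d_j)\ge1$, and write $z=z_j$. Then $z\ge1$, $j\ne j_0$, and $d_j\le1-\frac1z$.

The vector $v=(e_j-e_{j_0})F^{-1}$ is balanced, has $v(1)=z$, and has norm at most $2/c$. Hence its positive entries other than $v(1)$ sum to at most $\frac1c-z$. Since $F(i,j)\le d_j$ for $i\ge2$, we get

$$1=(vF)(j)\le\frac zn+\left(\frac1c-z\right)\cdot\left(1-\frac1z\right).$$

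Rearranging gives $c\cdot\left(1-\frac1n\right)\le\frac1z\cdot\left(1-\frac1z\right)\le\frac14$, contrary to the hypothesis. ■

## 5 On filters that depend on the proximity parameter

A filter that serves a single value of $\epsilon$ may ignore the internal structure of a tail whose mass is much smaller than $\epsilon$. We show that, up to constant factors, this is all it can gain. Let

$$k_q(\delta)=\min\{t\ge0:\tau_t(q)\le\delta\},$$

and define $\Lambda_\delta(q,r)$ as in Eq. (1), but with the minimum restricted to $t\le k_q(\delta)$.

**Theorem 17** (Theorem 2, for a fixed proximity parameter): *Let $q$ and $r$ be distributions over $[n]$ and $[m]$, respectively, and let $\epsilon\in(0,1/2)$.*

1. *If $m\ge\min(n,\,k_q(\epsilon/2)+1)$ and $\Lambda_{\epsilon/2}(q,r)>0$, then $\epsilon$-testing equality to $q$ reduces to $(\Lambda_{\epsilon/2}(q,r)\cdot\epsilon/60)$-testing equality to $r$.*
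2. *If $\epsilon$-testing equality to $q$ reduces to $c\epsilon$-testing equality to $r$, then $c\le2\cdot\Lambda_{4\epsilon}(q,r)$.*

**Proof:** For Part 1, assume that $q$ is non-increasing, and let $k=k_q(\epsilon/2)$ and $n'=\min(n,k+1)$. Let $G$ map $i$ to $\min(i,n')$. Either $G$ is the identity, or it merges a set of $q$-mass at most $\epsilon/2$. By Eq. (2), every $p$ satisfies

$$\Delta(pG,qG)\ge\Delta(p,q)-\epsilon/2.$$

Also, $\tau_t(qG)\le\tau_t(q)$ for all $t$, and $\tau_t(qG)=0$ for $t>k$. Hence $\Lambda(qG,r)\ge\Lambda_{\epsilon/2}(q,r)$. The desired filter is $G$ followed by the filter that Theorem 11 provides for $qG$ and $r$.

For Part 2, let $F$ be the reduction, and assume $c>0$. We show that $\tau_t(r)\ge c\cdot\tau_t(q)/2$ for every $t\le k_q(4\epsilon)$. The case $t=0$ follows from Claim 12. For $t\ge1$, we have $\tau_{t-1}(q)>4\epsilon$. Define $H$ and $S$ as in the proof of Theorem 14. Eq. (11) uses only $qF=r$, so it suffices to prove that $q([n]\setminus S)\ge\tau_t(q)/2$.

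Suppose that $q([n]\setminus S)<\tau_t(q)/2$. Then $|S|>t$. Let $i_0$ be an element of $S$ of least $q$-mass, and let $V$ be the space of Lemma 13. Consider the polytope

$$P=\{q+v:\ v\in V,\ q+v\ge0\}.$$

Its points are distributions, and it contains $q$. In the coordinates of $S$, it is defined by non-negativity and at most $t$ linear equations. Hence each of its vertices has at most $t$ non-zero coordinates in $S$.

Let $p$ be a vertex of $P$ that maximizes $p(i_0)$, so that $p(i_0)\ge q(i_0)>0$. Let $Z=\{i\in S:p(i)=0\}$. Then $Z$ is non-empty, and so $q(Z)\ge q(i_0)$. Moreover, $S\setminus(Z\cup\{i_0\})$ has at most $t-1$ elements. Therefore

$$2\cdot q(Z)\ \ge\ q(Z)+q(i_0)\ \ge\ \tau_{t-1}(q)-q([n]\setminus S)\ >\ \frac{\tau_{t-1}(q)}2\ >\ 2\epsilon.$$

Thus $\Delta(p,q)\ge q(Z)>\epsilon$, and Part 1 of Claim 12 gives $\|(p-q)F\|\ge c\|p-q\|$. Since $p-q$ is a non-zero vector in $V$, this contradicts Lemma 13. ■

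**Open Problems.** For $n\le m<2n-2$, we have determined the best factor for reducing to $U_m$ only up to a constant. It is at least $\max\left(\frac1{30},1-\frac{n-1}{m}\right)$ and at most $\frac12$. For $m=n$, it is at most $\frac{n}{4(n-1)}$.

**Open Problem 18** (the rest of the trade-off): *For $n\le m<2n-2$, what is the largest factor with which testing equality to every distribution over $[n]$ reduces to testing equality to $U_m$?*

Our constant 30 was chosen to keep the proof short, and Proposition 16 only excludes constants below 4.

**Open Problem 19** (the constant in the characterization): *What is the smallest constant that can replace 30 in Theorem 2?*
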